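# The On-line Asymmetric Server Problem: Tight Dependence on the Asymmetry for Fleets of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $k$ servers must visit a sequence of requests on-line, in a space where reversing a trip multiplies its length by at most $K$. Its total mileage is compared with that of $h$ off-line servers. For all fixed $2\le h\le k$, we determine how the worst-case competitive ratio grows with $K$: it is $\Theta(K)$ if $k<h(h+1)/2$, and $\Theta(K^{1-1/h})$ otherwise. This holds for both deterministic and randomized algorithms, with constants depending on $h$ and $k$. The main result is a deterministic algorithm that, given $h$ and $K$, attains the sublinear bound with $h(h+1)/2$ servers in every such space. The matching lower bound holds already on a half-line, where we also show that no number of servers gives a ratio independent of $K$.

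## 1 Introduction

In the classical server problem [12], requests appear one at a time in a metric space, and a vehicle must be sent to each of them before the next one is known. The objective is to minimize the distance traveled. In the asymmetric version the two directions of a trip may have different costs, as they do under slopes, currents or traffic rules. A vehicle that was cheap to send may then be very expensive to recall.

Ausiello, Bonifaci and Laura [2] measured this effect by the *maximum asymmetry* $K$ of the space. They studied a single salesman who moves in real time and need not return home. The competitive ratio is $\Theta(K)$ if the salesman must act at once, and $\Theta(\sqrt K)$ if he may wait. So a factor $K$, which is what one loses by ignoring directions, is not always the true price of asymmetry.

Here we ask for the true price when requests cannot wait but spare vehicles are available. We compare $k$ on-line servers with $h\le k$ off-line servers, a setting known as the $(h,k)$-server problem.

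In symmetric spaces the work function algorithm is $(2h-1)$-competitive with $h$ servers [11], and a recent preprint improves this to $h$ [8]. Extra servers give a constant ratio for weighted paging [13], but not in general [3]; see also [9]. In asymmetric spaces, Chrobak, Karloff, Payne and Vishwanathan [7] showed that no constant ratio is possible, already for $h=k=2$. Symmetrizing the distances gives a ratio $O(hK)$. We know of no earlier bound for general spaces that is sublinear in $K$, for any $k$.

Table 1 lists our results. Together they give the following.

**Theorem 1.** *Fix $2\le h\le k$. As $K\to\infty$, the best competitive ratio that can be guaranteed for the $(h,k)$-server problem on all spaces of maximum asymmetry at most $K$ is*

$$\Theta(K)\ \text{ if } k<\binom{h+1}{2},\qquad \Theta\big(K^{1-1/h}\big)\ \text{ if } k\ge\binom{h+1}{2}.$$

*This holds for deterministic algorithms, and for randomized algorithms against an oblivious adversary. The constants depend on $h$ and $k$.*

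The exponent thus changes exactly once as the fleet grows. Against two off-line servers, two on-line servers have ratio $\Theta(K)$ and three have ratio $\Theta(\sqrt K)$. Any larger fixed fleet still has ratio $\Theta(\sqrt K)$.

| On-line fleet | Lower bound | Upper bound | References |
|---|---|---|---|
| $h\le k<\binom{h+1}2$ | $\gamma(h,k)\,K$ | $O(hK)$ | Theorem 2, [11] |
| $k\ge\binom{h+1}2$ | $K^{1-1/h}/(6k)$ | $2h^54^h\,K^{1-1/h}$ | Theorems 3 and 4 |
| every $k\ge h$ | $K^{(h-1)/(2h)}/(17h)$ | as above | Theorem 3 |

Table 1. Competitive ratios against $h\ge2$ off-line servers. The lower bounds allow randomization, and the upper bounds are deterministic.

The number $\binom{h+1}2$ comes from Felsner's theorem on on-line chain partitions [10], and the linear lower bound is a direct translation of that theorem. Our algorithm also borrows from the chain partitioning algorithm of Agarwal and Garg [1] (see [5]) the device of exchanging servers between groups of consecutive sizes. Its credits are in the style of the balancing and dual algorithms of [12, 13].

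Chain partitioning, however, only distinguishes free moves from forbidden ones. In a general space, costs accumulate over arbitrarily many scales, and no fixed threshold separates cheap moves from expensive ones. Our main contribution is a system of accounts that takes the place of such a threshold. We analyze it through a Hall-type condition, established in $h-1$ stages, and these stages produce the exponent $1-1/h$.

Section 2 gives the model. Section 3 treats small fleets and Section 4 large ones. Section 5 discusses running time and a weaker measure of asymmetry, and Section 6 lists open problems.

## 2 The model

A *quasi-metric space* is a set $M$ with a distance $d:M^2\to[0,\infty)$ that satisfies the triangle inequality and vanishes exactly on the pairs $(x,x)$. Following [2], its maximum asymmetry is

$$K(M)=\sup_{x\ne y}\frac{d(x,y)}{d(y,x)}.$$

An input is a sequence of requests $x_1,\dots,x_n\in M$. All servers start at an origin $x_0=O$. When $x_t$ is revealed, one server is sent to it, at a cost equal to the distance covered. By the triangle inequality, nothing is gained by moving other servers in advance. In contrast with [2], there are no release times.

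We write $Z^{\rm OL}$ for the cost of an on-line algorithm with $k$ servers, and $Z^*$ for the optimal off-line cost with $h$ servers. Throughout, $2\le h\le k$. An algorithm is *$c$-competitive* if $Z^{\rm OL}\le cZ^*+b$ on all inputs, with $b$ independent of the sequence. Because of $b$, the common origin is no restriction.

For a randomized algorithm we use the expected cost on a sequence fixed in advance. To prove a lower bound it is therefore enough to consider deterministic algorithms on random sequences.

We will use two known results.

**Fact 1** (Koutsoupias and Papadimitriou [11]). *In every symmetric metric space, the work function algorithm with $h$ servers is $(2h-1)$-competitive against $h$ off-line servers.*

**Fact 2** (Felsner [10]). *A presenter builds a partial order of width at most $h$, one element at a time, each element being maximal when it is added. An opponent irrevocably assigns each new element to a chain. The presenter has a strategy that forces the use of $\binom{h+1}2$ chains.*

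If $K(M)\le K$, then $\ell(x,y)=\max\{d(x,y),d(y,x)\}$ is a symmetric metric with $d\le\ell\le Kd$. We call the work function algorithm with $h$ servers on $(M,\ell)$ the *guide*. By Fact 1, its cost $T$, measured in $\ell$, satisfies

$$T\le(2h-1)KZ^*+b. \tag{1}$$

In particular, following the guide is $(2h-1)K$-competitive.

## 3 Small fleets

In this section we show that, with fewer than $\binom{h+1}2$ servers, following the guide has the best possible dependence on $K$.

**Theorem 2.** *Let $h\le k<\binom{h+1}2$. There is $\gamma=\gamma(h,k)>0$ such that, for every $K\ge1$, on some space of maximum asymmetry $K$ every randomized algorithm has competitive ratio at least $\gamma K$.*

*Proof.* Fix the strategy of Fact 2, and let the opponent answer each element with a number in $\{1,\dots,k\}$. Stop a play as soon as two incomparable elements have received the same answer. Every play stops, so by König's lemma all plays have at most $m$ elements, for some $m=m(h,k)$.

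Let $A$ have one element for each sequence of answers that has not stopped the play, namely the element presented next. Put $u\prec v$ if $u$ occurs in the play leading to $v$ and is declared there to be below $v$. This is a partial order, in which every play has width at most $h$.

The space consists of $O$ and copies $A_1,A_2,\dots$ of $A$. The origin is below everything, and all of $A_i$ is below all of $A_j$ for $i<j$. For $u\ne v$, let $d(u,v)=1$ if $u\prec v$, and $d(u,v)=K$ otherwise. Transitivity gives the triangle inequality, and the maximum asymmetry is $K$.

In round $i$, request the elements of a play in $A_i$ whose answers are drawn uniformly and independently. By Dilworth's theorem, $h$ servers can serve the round by upward moves, at cost at most $m$.

Each answer is independent of the index of the server that the algorithm has just used. So, with probability at least $k^{-m}$, all answers of the round equal these indices. In that case some server visits two incomparable elements, and one of its moves costs $K$. Letting the number of rounds grow gives the claim with $\gamma=1/(mk^m)$. □

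## 4 Large fleets

We first show that no fixed number of servers gives an exponent below $1-1/h$. We then attain this exponent with $\binom{h+1}2$ servers.

### 4.1 The lower bound

Let $H_K$ be the half-line $[0,\infty)$ with origin $0$, where a unit step costs $1$ to the right and $K$ to the left. It is the unbounded version of the segment used in [2, Theorem 6], and its maximum asymmetry is $K$.

**Theorem 3.** *For all $2\le h\le k$ and $K\ge1$, every randomized algorithm on $H_K$ has competitive ratio at least*

$$\max\left\{\frac{K^{1-1/h}}{6k},\ \frac{K^{(h-1)/(2h)}}{17h}\right\}.$$

The input is built from a complete $N$-ary tree with $\nu$ vertices. Place the vertices on consecutive positive integers in preorder. Mark each internal vertex independently with probability $p$. Then request the leaves and the marked vertices in postorder. Thus the requests drift to the right, but after a subtree is finished they occasionally return to its left end.

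Fix a deterministic algorithm. For a vertex $v$ of height $j$, let $\sigma_v$ be the consecutive requests coming from its subtree. Let $B_v$ be the total leftward displacement of the servers while serving $\sigma_v$. Call $v$ *crowded* if more than $j$ different servers are used on $\sigma_v$. Put

$$Q_v=\begin{cases}1&\text{if $v$ is crowded,}\\ \min\{1,B_v/N^j\}&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $v$ have height $j$. Conditioned on any marks of the vertices that precede its subtree in postorder, $\mathbb E\,Q_v\ge p-3j/\sqrt N$.*

*Proof.* We use induction on $j$. A leaf is always crowded. For $j\ge1$, let $v_1,\dots,v_N$ be the children of $v$. Let $\tau$ be the index of the last crowded child, or $0$ if there is none. Let $\xi$ be the indicator that $v$ is marked. We claim that

$$NQ_v\ \ge\ \sum_{i>\tau}Q_{v_i}+\xi(\tau-1). \tag{2}$$

The right side is at most $N$. So we may assume that $v$ is not crowded, and it suffices to bound the right side by $B_v/N^{j-1}$.

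Each child $v_i$ with $i>\tau$ contributes at least $N^{j-1}Q_{v_i}$ to $B_v$. If $\tau\ge1$, then at least $j$ servers are used on $\sigma_{v_\tau}$, and therefore no other server is used on $\sigma_v$. After $\sigma_{v_N}$, all these servers are at $v_\tau$ or to its right. A request at $v$ then adds at least $(\tau-1)N^{j-1}$ to $B_v$. This proves (2).

Let $\alpha=p-3(j-1)/\sqrt N$, and consider the martingale

$$W_i=\sum_{i'\le i}\Big(Q_{v_{i'}}-\mathbb E\big[Q_{v_{i'}}\mid\text{marks preceding the subtree of }v_{i'}\big]\Big).$$

Since each $Q_{v_i}$ lies in $[0,1]$, we have $\mathbb E\,W_N^2\le N/4$. Doob's $L^2$ maximal inequality gives $\mathbb E\max_i|W_i|\le\sqrt N$. By the induction hypothesis,

$$\sum_{i>\tau}Q_{v_i}\ge(N-\tau)\alpha-2\max_i|W_i|.$$

Finally, $\xi$ is independent of $\tau$, and $p\ge\alpha$. So (2) yields

$$N\,\mathbb E\,Q_v\ge\mathbb E\big[(N-\tau)\alpha+p\tau\big]-p-2\sqrt N\ge N\alpha-3\sqrt N. \qquad\square$$

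**Lemma 2.** *Suppose that the tree lies in $[0,D]$ and that only vertices of height at most $q$ can be marked, where $q\ge h$. If $p=\big(K\binom qh\big)^{-1/h}$, then $\mathbb E\,Z^*\le hD+2\nu$.*

*Proof.* For $i<h$, let server $i$ serve the marked vertices that have exactly $i-1$ marked proper ancestors. Their subtrees are disjoint, so this server only moves to the right.

Server $h$ serves all other requests, including the leaves. It moves left only to reach a marked vertex $v$ with at least $h-1$ marked proper ancestors. It then comes from a descendant of $v$, so its displacement is at most the number of proper descendants of $v$.

For a given vertex $w$, the number of such proper ancestors $v$ is at most the number of $h$-element sets of marked proper ancestors of $w$. Hence the expected total leftward displacement is at most $\nu\binom qhp^h=\nu/K$. The rightward displacement of a server exceeds its leftward displacement by at most $D$. The expected cost is therefore at most $hD+(K+1)\nu/K$. □

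*Proof of Theorem 3.* Take $p$ as in Lemma 2. From $\binom qh\le(eq/h)^h$ we get

$$Kp\ge\frac{h\,K^{1-1/h}}{eq}. \tag{3}$$

We will let $N\to\infty$. Then $\nu$ is asymptotic to the number of leaves, and additive constants become irrelevant.

For the first bound, take a tree of height $q=k$ on the integers $1,\dots,\nu$. Its root cannot be crowded. By Lemma 1 the expected on-line cost is at least $KN^k(p-3k/\sqrt N)$, while $\mathbb E\,Z^*\le(h+2)\nu$. The ratio is thus at least $Kp/(h+2)$, which by (3) is at least $K^{1-1/h}/(2ek)$.

For the second bound, put $X=K^{(h-1)/(2h)}$ and $q=h\lceil X\rceil$. Take a tree of height $q+1$ on the integers $\nu+1,\dots,2\nu$, and never mark its root. Then $\mathbb E\,Z^*\le(2h+2)\nu$.

Let $v_1,\dots,v_N$ be the children of the root. If one of them is crowded, then more than $q$ servers have traveled from the origin to the tree, at cost at least $q\nu$. Otherwise the on-line cost is at least $KN^q\sum_iQ_{v_i}$. With the martingale of Lemma 1,

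$$\sum_iQ_{v_i}\ge N\big(p-3q/\sqrt N\big)-|W_N|,\qquad \mathbb E|W_N|\le\sqrt N.$$

So the expected on-line cost is at least $N^{q+1}(\min\{q,Kp\}-o(1))$. Since $X\le q\le2hX$, inequality (3) gives $\min\{q,Kp\}\ge X/(2e)$. The ratio is at least $X/(2e(2h+2))\ge X/(17h)$. □

### 4.2 The algorithm

We now use exactly $\binom{h+1}2$ servers, and leave any others at the origin. The algorithm simulates the guide but does not follow it. Let $g_t\in\{1,\dots,h\}$ be the index of the guide's server that serves $x_t$, and call it the *label* of $t$. Let $\ell_t$ be the $\ell$-length of that move, so that $T=\sum_t\ell_t$.

**Groups.** The servers are divided into $h+1$ groups, whose sizes are always $0,1,\dots,h$ in some order. A group keeps its identity when its size changes.

Each server $u$ has a *credit* $\kappa(u)$, initially $0$. It also has a *date* $a(u)$, which is the index of the last request it served, initially $0$. Thus $u$ stands at $x_{a(u)}$. If $a(u)\ge1$, the label of $u$ is $g_{a(u)}$.

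**Accounts.** At request $t$, each group $F$ raises the credits of its servers by an amount $y_t$, which depends on the group. We set $y_0=0$. A group with fewer than $h$ servers must pay for the raise from its own accounts, which we now describe.

For $1\le s\le t$, define the *pattern*

$$\pi(s,t)=(g_t;\,m_1,\dots,m_h),$$

where $m_g$ is the number of servers of $F$ that have label $g$ and date at least $s$ when request $t$ arrives. The number of possible patterns with $m_1+\dots+m_h<h$ is

$$P=h\binom{2h-1}{h}\le h\,4^{h-1}.$$

When request $s$ arrives, $F$ opens an account $(s,\pi)$ for each of these $P$ patterns. Each receives a single deposit of $\varepsilon\lambda_s$, where

$$\lambda_s=\ell_s+y_{s-1}.$$

If $|F|<h$ when request $t$ arrives, its *available* accounts are $(s,\pi(s,t))$ for $1\le s\le t$.

**Algorithm BUDGET($\varepsilon$)**

On request $x_t$, open the new accounts and perform two steps.

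1. For each group $F$, let
$$\delta=\max\Big\{0,\ \min_{u\in F}\big(d(x_{a(u)},x_t)-\kappa(u)\big)\Big\},$$
with $\delta=\infty$ if $F$ is empty. If $|F|<h$, let $\beta$ be the total balance of its available accounts. If $|F|=h$, let $\beta=\infty$. Add $y_t=\min\{\delta,\beta\}$ to the credit of every server of $F$. If $|F|<h$, withdraw a total of $y_t$ from the available accounts, in any way that overdraws none. Call $F$ *ready* if $\delta\le\beta$.

2. Let $i$ be the smallest size of a ready group. Choose in this group a server $u$ with $\kappa(u)\ge d(x_{a(u)},x_t)$. Send it to $x_t$, set $\kappa(u)=0$ and $a(u)=t$, and transfer it to the group that had size $i-1$.

The group of size $h$ is always ready and the empty group never is. So step 2 is well defined, and it exchanges the sizes of two groups. Two properties follow directly from the definition.

**(A)** If $y_t>0$, then after step 1 every server $u$ of the group has $\kappa(u)\le d(x_{a(u)},x_t)$.

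**(B)** If a group receives a server at request $t$, then all accounts available to it at that request are left empty.

**Theorem 4.** *Let $h\ge2$, $k\ge\binom{h+1}2$ and $K\ge1$. There is a deterministic algorithm for the $(h,k)$-server problem that is $2h^54^hK^{1-1/h}$-competitive on every space of maximum asymmetry at most $K$.*

### 4.3 The analysis

Raises paid from accounts are limited by the deposits. The difficulty is to bound the raises that a group makes while it has size $h$.

The plan is as follows. Some raises can be charged directly to the off-line solution. If such raises have emptied an account, then the guide's move that funded it can also be charged to the off-line solution, at a loss of a factor $1/\varepsilon$. This move is short in both directions. It therefore provides new routes, along which further raises can be charged. We show that $h-1$ repetitions account for every raise made at size $h$.

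Fix an input and a group $F$. A *member* of $F$ is a server during one uninterrupted stay in $F$; a server that comes back counts as a new member. The date and position of a member do not change. Let $F_t$ be the set of members after request $t$, and $F_0$ the initial set.

Fix an optimal off-line solution. The *color* $c_t\in\{1,\dots,h\}$ of $t$ is the off-line server that serves $x_t$, and $o_t$ is the length of its move. The index $0$ has all $h$ colors, and $o_0=0$.

A set $S\subseteq\{1,\dots,n\}$ divides $0,\dots,n$ into intervals, called *blocks*: the indices $s-1$ and $s$ are in the same block exactly when $s\in S$. Define a graph $G(S)$ on $\{0,\dots,n\}$ by including, for each $t\ge1$:

- an *off-line arc* to $t$ from the last earlier index of color $c_t$;
- a two-way *guide edge* between $t$ and the last earlier index of label $g_t$ (or $0$ if there is none), provided the two are in the same block.

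The trip corresponding to the off-line arc has length $o_t$. The trip corresponding to the guide edge has length at most $\ell_t$ in either direction, and this edge can be present only if $t\in S$. Two indices with the same label in the same block are joined by a path of guide edges through indices lying between them.

For a set $U$ of members with dates at most $t$, let $\Gamma(U,S,t)$ be the set of colors of all indices reachable from these dates in $G(S)$, using only indices at most $t$. The dates themselves count as reachable. This set can only grow with $U$, $S$ and $t$.

Put $S_0=\emptyset$, and for $r\ge1$ define

$$Y_r=\{t\ge1:\ c_t\in\Gamma(F_{t-1},S_{r-1},t-1)\}.$$

Let $S_r$ be the set of indices $s\ge 1$ such that the requests in $Y_r$ withdraw, in total, at least $\varepsilon\lambda_s$ from the accounts opened by $F$ at $s$. By induction, $S_{r-1}\subseteq S_r$ and $Y_r\subseteq Y_{r+1}$. Writing $y(\cdot)$ and $\lambda(\cdot)$ for sums over sets of indices, we have

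$$\lambda(S_r)\le y(Y_r)/\varepsilon\qquad(r\ge1). \tag{4}$$

**Lemma 3.** *Let $0\le r\le h-1$ and $0\le t\le n$. Every $U\subseteq F_t$ with $|U|\le r+1$ satisfies $|\Gamma(U,S_r,t)|\ge|U|$.*

*Proof.* We use induction on $r$. The case $r=0$ holds because every index has a color.

Let $r\ge1$, and take a counterexample $U$ with $t$ minimal. Put $C=\Gamma(U,S_r,t)$. The induction hypothesis and $S_{r-1}\subseteq S_r$ give $|U|=r+1$, so $|C|\le r<h$. In particular, the index $0$ is not reachable from $U$, and $t\ge1$.

By minimality of $t$, the set $U$ contains a member that joined $F$ at request $t$, and this member has date $t$. Let $V\subseteq F_{t-1}$ consist of the other $r$ members of $U$.

Let $s$ be the first index of the block of $t$ with respect to $S_r$. If $s=0$, then guide edges lead from $t$ to $0$, which is impossible. Hence $s\ge1$ and $s\notin S_r$.

By (B), the account $(s,\pi(s,t))$ is empty after request $t$. Let $t'$ be any request that withdrew a positive amount from it. Then $s\le t'\le t$ and $\pi(s,t')=\pi(s,t)$. We will show that $t'\in Y_r$. The whole deposit $\varepsilon\lambda_s$ was then withdrawn by requests in $Y_r$, so $s\in S_r$, a contradiction.

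First, $t'$ and $t$ have the same label and lie in the same block. So $t'$ is reachable from $t$, and $c_{t'}\in C$.

Next we build a set $V'\subseteq F_{t'-1}$ of $r$ members.

- Members of $V$ with date less than $s$ already belonged to $F_{t'-1}$. We keep them.
- Each other member of $V$ is replaced by a member of $F_{t'-1}$ with the same label and with date at least $s$. Since the two patterns are equal, the replacements can be chosen distinct.

The dates of a replaced member and of its replacement have the same label and lie in $[s,t]$. They are therefore joined by guide edges. Consequently

$$\Gamma(V',S_{r-1},t'-1)\subseteq\Gamma(V',S_r,t)\subseteq C.$$

By the induction hypothesis, the set on the left has at least $r$ elements. It thus equals $C$, and contains $c_{t'}$. This shows that $t'\in Y_r$. □

**Lemma 4.** *For every $r\ge0$, $\ y(Y_{r+1})\le h\big(Z^*+\lambda(S_r)\big)$.*

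*Proof.* Consider the blocks defined by $S_r$, and give a block $I$ the weight

$$w(I)=\sum_{t\in I}o_t+\sum_{t\in I\cap S_r}\ell_t.$$

If $t$ is not the last index of its block, then $t+1\in S_r$. The raises at all such requests sum to at most $\sum_{s\in S_r}y_{s-1}$.

Now let $t\in Y_{r+1}$ be the last index of its block, with $y_t>0$. The date of some $u\in F_{t-1}$ reaches an earlier index of color $c_t$, from which off-line arcs lead to $t$. Assign $t$ to $u$, and take a simple path in $G(S_r)$ from $a(u)$ to $t$. It uses each arc or edge at most once, and it never passes to an earlier block. Hence

$$d(x_{a(u)},x_t)\le\sum_{I:\ a(u)\le\max I\le t}w(I). \tag{5}$$

For a member $u$ with at least one assigned request, let $t_u$ be the last one. The raises assigned to $u$ sum to at most its credit after step 1 of request $t_u$. By (A), this is at most the right side of (5) with $t=t_u$.

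A block with last index $e$ appears in that sum only if $a(u)\le e\le t_u$. This implies $u\in F_{e-1}\cup F_e$, where $F_{-1}=\emptyset$. One of these two sets contains the other, so each block is counted for at most $h$ members. Altogether,

$$y(Y_{r+1})\le\sum_{s\in S_r}y_{s-1}+h\Big(Z^*+\sum_{s\in S_r}\ell_s\Big)\le h\big(Z^*+\lambda(S_r)\big). \qquad\square$$

*Proof of Theorem 4.* Let $0<\varepsilon\le1/(2P)$. Lemma 4 and (4) give

$$y(Y_1)\le hZ^*,\qquad y(Y_{r+1})\le hZ^*+\frac h\varepsilon\,y(Y_r).$$

Since $h/\varepsilon\ge2$, it follows that $y(Y_h)\le2h(h/\varepsilon)^{h-1}Z^*$.

If $|F_{t-1}|=h$, then Lemma 3 with $r=h-1$ shows that $\Gamma(F_{t-1},S_{h-1},t-1)$ contains all colors. So $t\in Y_h$. Every other raise is paid from accounts, whose deposits total at most $P\varepsilon(T+\sum_ty_t)$. As $P\varepsilon\le1/2$, we obtain

$$\sum_ty_t\le4h(h/\varepsilon)^{h-1}Z^*+2P\varepsilon T.$$

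Each move costs at most the credit that it erases. A raise $y_t$ creates at most $hy_t$ credit, and there are $h+1$ groups. Therefore

$$Z^{\rm BUDGET}\le h(h+1)\Big(4h(h/\varepsilon)^{h-1}Z^*+2P\varepsilon T\Big). \tag{6}$$

If $K^{1/h}\ge2hP$, run BUDGET with $\varepsilon=hK^{-1/h}\le1/(2P)$. By (1) and (6), its competitive ratio is at most

$$h(h+1)\big(4h+2hP(2h-1)\big)K^{1-1/h}\le8h^4P\,K^{1-1/h}\le2h^54^hK^{1-1/h}.$$

If $K^{1/h}<2hP$, follow the guide. Its ratio is $(2h-1)K\le4h^2P\,K^{1-1/h}$, which is within the same bound. □

Theorem 1 now follows from (1) and Theorems 2, 3 and 4.

## 5 Polynomial time and cycle offset

The algorithm of Theorem 4 serves request $t$ with a number of arithmetic operations polynomial in $h$ and $t$. A step of the guide compares $h$ values of the work function, and each value is a minimum-cost flow computation [7]. An account need not be stored until it first becomes available, so each group touches at most $t$ accounts at request $t$.

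The asymmetry enters the proof only through (1), which allows us to weaken the hypothesis in bounded spaces. The *cycle offset ratio* $\psi$ of a space [4] is the supremum, over closed walks of positive length, of the length of the reversed walk divided by the length of the walk. Always $\psi\le K(M)$.

**Corollary 1.** *On a space of finite diameter and known cycle offset ratio $\psi$, there is a deterministic algorithm with $\binom{h+1}2$ servers that is $2h^54^h(\psi+1)^{1-1/h}$-competitive against $h\ge2$ servers.*

*Proof.* Let $D$ be the diameter. An off-line route of length $L$ can be closed at an extra cost of at most $D$. So its reverse has length at most $\psi(L+D)$, and its $\ell$-length is at most $(\psi+1)L+\psi D$. Hence (1) holds with $\psi+1$ in place of $K$ and a larger $b$. The rest of the proof of Theorem 4 is unchanged. □

## 6 Conclusions

For fleets of fixed size, we have determined the exponent with which asymmetry enters the competitive ratio. Spare vehicles break the linear dependence on $K$, as waiting does for the salesman of [2]. They do so exactly when the fleet has at least $\binom{h+1}2$ servers, and randomization changes neither this threshold nor the exponent.

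Our bounds are not tight in $h$ and $k$. The factor $4^h$ comes from counting patterns, and it may be possible to replace it by a polynomial. If $k$ is allowed to grow with $K$, the exponent lies between $(h-1)/(2h)$ and $(h-1)/h$, and we do not know its value. It would also be interesting to apply the method of accounts to asymmetric versions of the real-time fleet problems of [6].
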